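# Escaping saddle points in $C^{1,1}$ vector optimization: the threshold in the number of criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a $C^{1,1}$ vector problem with $m$ variables and $n$ criteria, and a point near which the second-order necessary condition in Clarke sense fails by a given margin. We ask how many evaluations a randomized method needs in order to find a better point. For every closed convex pointed ordering cone with nonempty interior, polynomially many suffice if $n=2$, while the worst case is exponential in $m$ if $n\ge3$. For the Pareto order, when the condition fails along a $k$-dimensional subspace of the kernel of the Jacobian, a polynomial method exists if and only if $n\le k+1$. For two criteria we also show that the improvement which a polynomial method can guarantee is exponentially small in the size of the second-order Riemann quotients.

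**Keywords:** vector optimization, second-order optimality conditions, Riemann differences, saddle points, oracle complexity.

## 1. Introduction

Second-order conditions for functions with Lipschitz derivative go back to Hiriart-Urruty, Strodiot and Hien Nguyen (1984). Guerraggio and Luc (2001) extended them to vector problems by means of Clarke's second-order subdifferential. Ginchev, Guerraggio and Rocca (2004) sharpened them with Riemann derivatives, and pointed to the computational advantage of doing so.

When such a condition fails, a better point exists. It is natural to ask whether this point can be found. For one criterion, Guan, So (2026a) and Lei, Pong, Yue, Zeng, Zhang (2026) reach the approximate Clarke condition by randomized smoothing, with a number of evaluations polynomial in the dimension. Guan, So (2026b) prove a linear lower bound for deterministic methods. For several criteria, the complexity results known to us concern first-order stationarity or assume Lipschitz Hessians; see Sampaio (2025) and Gonçalves, Gonçalves, Melo (2025).

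In this paper we answer the question for $C^{1,1}$ vector problems, assuming that the condition of Guerraggio and Luc fails by a given margin in a given ball. With two criteria, a better point can be found from the Jacobian at the starting point and polynomially many function values (Theorem 3.2). With three or more, whatever the ordering cone, every randomized method needs exponentially many queries on some problem with fixed margin and fixed Lipschitz constant (Theorem 4.2). This remains true if all existing derivatives are available away from the starting point.

For the Pareto order we determine how much negative curvature removes the obstacle. If the criteria have a common $k$-dimensional subspace of negative curvature in the kernel of the Jacobian, then a polynomial method exists exactly when $n\le k+1$ (Theorems 3.1 and 4.1). For two criteria, the improvement guaranteed by our method is exponentially small in a bound for the Riemann quotients at the starting point. Theorem 4.3 shows that this loss cannot be avoided in general.

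The methods move the weights of a scalarization slowly while the length scale grows geometrically. The lower bounds come from the fact that, in high dimension, concavity along a partly hidden subspace looks like a family of backward heat inequalities.

## 2. Preliminary concepts

We denote by $|\cdot|$ the Euclidean norm and by $B$ the closed unit ball of $\mathbf R^m$. The letters $K,c$ stand for positive constants, which may change from line to line and are absolute unless stated otherwise.

Let $C\subset\mathbf R^n$ be a closed convex pointed cone and fix $e\in int\,C$. Put
$$\mu(z)=\min\{t: z\in te-C\},\qquad \|z\|=\max\{\mu(z),\mu(-z)\}.$$
The function $\mu$ is sublinear and $\mu(z+te)=\mu(z)+t$. Moreover, $\mu(z)<0$ means that $z\in-int\,C$. The *Pareto order* is the case $C=\mathbf R^n_+$, $e=(1,\dots,1)$, where $\mu(z)=\max_i z_i$. For $n=2$ every pair $(C,e)$ takes this form in a suitable basis.

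For a $C^{1,1}$ function $f$, the second-order subdifferential $\partial^2f(x)$ is the convex hull of the limits of $f''(x_i)$ as $x_i\to x$. It is compact and upper semicontinuous in $x$, and
$$f(b)-f(a)\in f'(a)(b-a)+\tfrac12\, cl\,conv\{\partial^2f(x)(b-a,b-a):x\in[a,b]\}.\tag{1}$$
These facts and the next theorem can be found in Guerraggio, Luc (2001).

**THEOREM 2.1** *If $x^0$ is a local weakly efficient solution and $f'(x^0)u\in-C$, then $\partial^2f(x^0)(u,u)\not\subseteq-int\,C$.*

The Riemann quotient is
$$\Delta^2_Rf(x,t,u)=\frac{f(x+2tu)-2f(x+tu)+f(x)}{t^2}.$$
We shall use the following identity from Ginchev, Guerraggio, Rocca (2004):
$$f(x+tu)-f(x)=tf'(x)u+\frac{t^2}2\sum_{i=1}^{\infty}2^{-i}\Delta_R^2f(x,2^{-i}t,u).\tag{2}$$

**DEFINITION 2.1** *Let $1\le A\le L$. Consider the functions $f$ of class $C^{1,1}$ near $B$, with values in $\mathbf R^n$ and $f(0)=0$, such that for all unit vectors $u$:*

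*(a) $\|H(u,u)\|\le L$ for $x\in B$ and $H\in\partial^2f(x)$;*

*(b) $\|\Delta_R^2f(0,t,u)\|\le A$ for $0<t\le1/2$.*

*Such a function belongs to $\mathcal S(A,L)$ if some unit vector $u$ satisfies $f'(0)u\in-C$ and*
$$\partial^2f(x)(u,u)\subseteq-e-C\quad\text{for all }x\in B.\tag{3}$$
*It belongs to $\mathcal S_k(A,L)$, $k\ge1$, if (3) holds for all unit vectors of some $k$-dimensional subspace of $\ker f'(0)$.*

Condition (b) is automatic for $A=L$. By (2), it implies
$$\|f(x)-f'(0)x\|\le\tfrac A2|x|^2,\qquad x\in B.\tag{4}$$
We call $-\mu(f(x))$ the *gain* of the point $x$.

**REMARK 2.1** Suppose that the condition of Theorem 2.1 fails at $x^0$. By upper semicontinuity, for suitable $\gamma,\delta>0$ the function
$$x\mapsto\frac{f(x^0+\delta x)-f(x^0)}{\gamma\delta^2}$$
belongs to some $\mathcal S(A,L)$. Thus $L$ is the ratio of the Lipschitz constant of $f'$ to the margin $\gamma$. By (1), the vector $u$ in Definition 2.1 has gain at least $1/2$.

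**DEFINITION 2.2** *A method is given the parameters of the class and $f'(0)$. It makes at most $N$ queries at points of $B$, chosen adaptively and possibly at random, and returns a point of $B$.*

*A method is polynomial if it uses only values of $f$ and, for any prescribed $p\in(0,1)$, succeeds with probability at least $1-p$ with $N\le P(m,L)\log(2/p)$. Here $P$ is a fixed polynomial.*

In the lower bounds we allow much more: a query at $x\ne0$ returns the germ of $f$ at $x$. A query at $0$ returns only $f(0)$ and $f'(0)$, since the set $\partial^2f(0)$ would already disclose a direction of descent.

## 3. Polynomial methods

Throughout this section the order is the Pareto order. We begin with two lemmas. The first combines negative curvature steps with randomized smoothing, in the spirit of Guan, So (2026a).

**LEMMA 3.1** *Let $V$ be a subspace of $\mathbf R^m$, $z\in V$, $R>0$ and $0<\theta\le1/2$. Let $\varphi_1,\dots,\varphi_k$ have $L$-Lipschitz gradients on $\{x\in V:|x-z|\le2R\}$, with $|\nabla\varphi_i(z)|\le R/\theta$. Assume that there is a $k$-dimensional subspace $W\subseteq V$, not necessarily known, such that almost everywhere*
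$$\varphi_i''(x)(u,u)\le-|u|^2/2\qquad(u\in W,\ i=1,\dots,k).$$
*Put $\varphi=\max_i\varphi_i$. With probability at least $1-p$, one can find points $z=z_0,z_1,\dots,z_l$ such that*
$$|z_{j+1}-z_j|\le\theta R,\qquad |z_j-z|<R\le|z_l-z|\quad(j<l),$$
$$\varphi(z_j)\le\varphi(z)-\tfrac18|z_j-z|^2+\theta R^2\quad(j\le l).\tag{5}$$
*The number of values used is at most $\log(2/p)$ times a polynomial in $m,L,1/\theta$.*

*Proof.* By scaling we may take $z=0$ and $R=1$. Put $\alpha=\theta/(2L)$, $\nu=\theta/(2k)$ and $\Gamma=1/\theta+2L$. Let $\bar\varphi_i(x)$ be the mean of $\varphi_i$ over the ball of $V$ with centre $x$ and radius $\alpha$. For $|x|\le3/2$ define
$$g(x)=\nu\log\sum_i\exp(\bar\varphi_i(x)/\nu)+|x|^2/8 .$$
We have $|\bar\varphi_i-\varphi_i|\le L\alpha^2/2\le\theta/4$ and $\nu\log k\le\theta/2$. Hence $g(z_j)\le g(0)$ implies (5).

Let $\pi_i$ be the weights proportional to $\exp(\bar\varphi_i/\nu)$ with sum one. Then
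$$g''=\sum_i\pi_i\bar\varphi_i''+\nu^{-1}\mathrm{Cov}_\pi(\nabla\bar\varphi_i)+\tfrac14I .$$
The covariance matrix has rank at most $k-1$, so it annihilates a unit vector of $W$. Thus $g''(x)$ always has an eigenvalue at most $-1/4$.

Comparing the means of $\varphi_i''$ over two balls shows that $\bar\varphi_i''$ is Lipschitz with constant $mL/\alpha$. Since $|\nabla\bar\varphi_i|\le\Gamma$, the matrix $g''$ is Lipschitz with constant
$$\varrho=K(mL/\alpha+L\Gamma/\nu+\Gamma^3/\nu^2).$$
Put $h=1/(200m\varrho)\le\theta$ and $\eta=\varrho h^3/4$. Suppose for the moment that values of $g$ are available with error at most $\eta$.

Let $|x|<1$. For $|v|\le1$ we have
$$|\Delta_R^2g(x,h,v)-g''(x)(v,v)|\le\varrho h,$$
and the errors in the values add at most another $\varrho h$. Apply this to $v=(v_i\pm v_j)/2$, where $(v_i)$ is an orthonormal basis of $V$. By polarization, $O(m^2)$ values give a symmetric matrix within $4m\varrho h=1/50$ of $g''(x)$ in operator norm.

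A unit eigenvector $v$ for its least eigenvalue satisfies $g''(x)(v,v)\le-0.21$. Hence
$$\tfrac12\big(g(x+hv)+g(x-hv)\big)\le g(x)-h^2/10 .$$
We move to whichever of $x\pm hv$ has the smaller estimated value. This decreases $g$ by at least $h^2/12$. Starting from $0$, we therefore leave the open unit ball within $K\Gamma/h^2$ steps. We stop after this number of steps in any case.

It remains to estimate $g$. If $\zeta$ is uniform in the unit ball of $V$, then
$$\tfrac12\big(\varphi_i(x+\alpha\zeta)+\varphi_i(x-\alpha\zeta)\big)$$
has mean $\bar\varphi_i(x)$ and lies in an interval of length at most one. By Hoeffding's inequality, $K\eta^{-2}\log(2/p')$ fresh samples give $\bar\varphi_i(x)$ within $\eta$, except with probability $p'$. Such errors change $g$ by at most $\eta$. A union bound over the polynomially many estimates completes the proof. ■

The second lemma handles one more criterion. It ends with a connectedness argument of the kind used by Yuan (1990) for two quadratic forms. From now on
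$$J=\lceil768A\rceil,\qquad r=2^{-J-2}.$$

**LEMMA 3.2** *Let $n\ge2$, $f(0)=0$, and let $f$ satisfy (a) and (b). Suppose that a subspace $V$ is known on which every $f_i'(0)$ has norm at most $r$. Suppose that $V$ contains an $(n-1)$-dimensional subspace $W$ with*
$$\mu(H(u,u))\le-|u|^2/2\qquad(u\in W,\ x\in B,\ H\in\partial^2f(x)).$$
*Then a polynomial method finds a point with gain at least $r^2/32$.*

*Proof.* We work in $V$. By (1), the restrictions of the $f_i$ satisfy the curvature assumption of Lemma 3.1. Put $g_1=f_1$, $g_2=\max\{f_2,\dots,f_n\}$ and
$$\psi_j=\frac jJ\,g_1+\Big(1-\frac jJ\Big)g_2,\qquad R_j=2^jr,\qquad\theta=\frac1{1000L}.$$
Each $\psi_j$ is the maximum of $n-1$ convex combinations of the criteria.

Start from $z^0=0$. In phase $j=0,\dots,J-1$, apply Lemma 3.1 to $\psi_j$ with centre $z^j$ and radius $R_j$, and call the last point $z^{j+1}$. By induction $|z^j|\le2R_j$, so phase $j$ takes place in $\{|x|\le4R_j\}\subset B$. There, by (4) and (a),
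$$|f_i|\le12AR_j^2,\qquad|\nabla f_i|\le5LR_j .$$
In particular the lemma applies. We allow each phase the failure probability $p/J$ and assume that all phases succeed.

If $\psi_j(z^j)\le0$, then (5) gives
$$\psi_{j+1}(z^{j+1})\le\Big(-\frac18+\theta+\frac{24A}J\Big)R_j^2\le-\frac{R_j^2}{16}.$$
Hence $\psi_j(z^j)\le-R_j^2/64$ for $1\le j\le J$. Consequently, every point $x$ produced in a phase $j\ge1$ satisfies
$$\min\{g_1(x),g_2(x)\}\le\psi_j(x)\le(-1/64+\theta)R_j^2 .\tag{6}$$

We also have $g_2(z^1)\le-r^2/16$ and $g_1(z^J)\le-r^2/16$. So we are done if $g_1(z^1)\le g_2(z^1)$ or $g_2(z^J)\le g_1(z^J)$.

Otherwise some phase $j\ge1$ has consecutive points $x,x'$ with $g_2(x)\le g_1(x)$ and $g_1(x')\le g_2(x')$. Then (6) bounds both $g_2(x)$ and $g_1(x')$, while $|g_1(x)-g_1(x')|\le5L\theta R_j^2$. Therefore
$$\mu(f(x))\le-R_j^2/128\le-r^2/32 .$$
The method returns the point of largest gain among those produced. ■

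**THEOREM 3.1** *Consider the Pareto order and the class $\mathcal S_k(A,L)$.*

*(i) If $n\le k$, a polynomial method finds a point with gain at least $1/64$.*

*(ii) If $n=k+1$, a polynomial method finds a point with gain at least $\exp(-KA)$.*

*Proof.* Take $V=\ker f'(0)$. For (i), apply Lemma 3.1 to $f_1,\dots,f_n$ with $z=0$, $R=1/2$ and $\theta=1/16$. For (ii), apply Lemma 3.2. ■

**REMARK 3.1** The count of dimensions in (i) is the one behind the index conditions for smooth problems; see Agrachev, Gamkrelidze (1985) and Arutyunov (2000). Part (ii) needs one dimension less.

For two criteria we can treat every violation of Theorem 2.1, including those in which $u\notin\ker f'(0)$.

**THEOREM 3.2** *Let $n=2$. On the class $\mathcal S(A,L)$, a polynomial method finds a point with gain at least $L^{-2}\exp(-KA)$.*

*Proof.* Put $a_i=\nabla f_i(0)$, $r_1=r/(20000A^3)$ and $\varepsilon=r_1/(8L)$. Let $a=\lambda a_1+(1-\lambda)a_2$ be the point of least norm in $[a_1,a_2]$. Exchanging the criteria if necessary, we have $\lambda\ge1/2$.

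If $|a|\ge\varepsilon$, we use the steepest descent direction of Fliege, Svaiter (2000). Since $a_i\cdot a\ge|a|^2$, inequality (4) shows that $-\varepsilon a/(A|a|)$ has gain at least $\varepsilon^2/(2A)$.

Now let $|a|<\varepsilon$, and let $u$ be as in Definition 2.1. From $a_i\cdot u\le0$ we get $|a_1\cdot u|\le2\varepsilon$. Put $V=\mathbf R^m$ if $|a_1|\le r_1$, and $V=a_1^\perp$ otherwise. The projection $u'$ of $u$ on $V$ satisfies $|u-u'|\le1/(4L)$. By (a) and (3),
$$\mu(H(u',u'))\le-1/2\qquad(x\in B,\ H\in\partial^2f(x)).$$
From now on we work in $V$ and replace the $a_i$ by their projections, so that $|a_1|\le r_1$. If $|a_2|\le r$, Lemma 3.2 applies.

There remains the case $|a_2|>r$. Put $d=a_2/|a_2|$ and apply Lemma 3.1 with
$$\varphi(x)=f_1(x)+6Ar_1(d\cdot x+r_1),\quad z=-2r_1d,\quad R=64Ar_1,\quad\theta=\frac1{10^4A^2L}.$$
We have $\theta R\le r_1/2$ and $\theta R^2\le r_1^2$. By (4), $f_1(z)\le4Ar_1^2$, so $\varphi(z)\le-2Ar_1^2$.

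Let $x$ be the first point produced with $d\cdot x\ge-r_1$, or the last point if there is none. In the first case $f_1(x)\le\varphi(x)\le-r_1^2$. In the second case $|x-z|\ge R$, and (5) gives
$$f_1(x)\le5Ar_1^2+6Ar_1|x-z|-\tfrac18|x-z|^2\le-r_1^2 .$$
In both cases $d\cdot x\le-r_1/2$ and $|x|\le130Ar_1$. Thus, by (4),
$$f_2(x)\le-rr_1/2+8450A^3r_1^2\le-r_1^2 .$$
Each of the gains obtained is at least $L^{-2}\exp(-KA)$. ■

**COROLLARY 3.1** *Let $f_1,f_2$ have $L$-Lipschitz gradients on $\mathbf R^m$, with $f_1\ge f_1(x^0)-D$. Fix $0<\gamma\le L$, $\delta>0$ and $p\in(0,1)$. With probability at least $1-p$, one can find $x$ with $f(x)\in f(x^0)-C$ such that, for every unit vector $u$:*

*(i) $\mu(f'(x)u)\ge-\gamma\delta$;*

*(ii) if $f'(x)u\in-C$, then $\mu(H(u,u))>-\gamma$ for some $H\in\partial^2f(x')$ with $|x'-x|\le\delta$.*

*The number of evaluations of $f$ and $f'$ is at most a fixed polynomial in $m$ times a factor depending only on $L/\gamma$, $D/(\gamma\delta^2)$ and $p$.*

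*Proof.* If (i) fails at the current point, a steepest descent step decreases both criteria by at least $\gamma^2\delta^2/(2L)$. Otherwise, rescale as in Remark 2.1 and run the method of Theorem 3.2 with both parameters equal to $L/\gamma$. Move if the promised gain is obtained, and stop if it is not.

There are at most $(1+D/(\gamma\delta^2))\exp(KL/\gamma)$ rounds. We stop at a point violating (ii) only if that run of the method fails, so a union bound concludes the proof. ■

## 4. Exponential lower bounds

Let $m\ge2k$ and write $x=(s,y)\in\mathbf R^k\times\mathbf R^{m-k}$. Put $\tau=|y|^2$ and $\rho=(|s|^2+\tau)^{1/2}=|x|$. We consider functions $f(x)=F(s,\tau)$, where $F$ is of class $C^{1,1}$ away from the origin and $F(0,0)=0$. We require that, almost everywhere,
$$\|\partial_a^i\partial_\tau^jF\|\le S\rho^{2-i-2j}\qquad(i+j\le2,\ a\in\mathbf R^k,\ |a|=1).\tag{7}$$
For $u=(a,v)$ the chain rule gives
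$$f''(x)(u,u)=\partial_a^2F+2|v|^2F_\tau+4(v\cdot y)\partial_aF_\tau+4(v\cdot y)^2F_{\tau\tau}.\tag{8}$$
Hence $f$ is of class $C^{1,1}$, with $f'(0)=0$ and $\|f''(x)(u,u)\|\le11S|u|^2$.

If $v$ is a random unit vector in high dimension, the last two terms of (8) are very likely to be small. This leads to the backward heat operators
$$\mathcal H_a=\partial_a^2+2\partial_\tau,\qquad|a|=1.$$
The next lemma makes this precise. Hiding a direction by concentration of measure is a classical device; see Nemirovsky, Yudin (1983) and, for nonsmooth nonconvex problems, Kornowski, Shamir (2022).

**LEMMA 4.1** *Let $F$ satisfy (7), let $1\le T\le S$ and put $\varepsilon=1/(200S)$. Assume that almost everywhere, for all unit vectors $a$ and $u$,*
$$\mu(\mathcal H_aF)\le-3,\qquad\|F\|\le T\rho^2,\qquad\mu(f''(x)(u,u))\le T .$$
*Let $g$ be the largest gain in $B$ for $f$. Suppose that a method finds a gain larger than $g$, with probability at least $1/2$, for every function of $\mathcal S_k(54T,107S)$. Then*
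$$N+1\ge\frac1{4k}\exp\Big(\frac{m\varepsilon^2}{4k}\Big).$$

*Proof.* For a linear isometry $Q:\mathbf R^k\to\mathbf R^{m-k}$ put
$$P=|Q^{\top}y|,\qquad E=P-\varepsilon|x|,\qquad\Theta=(E_+)^2,\qquad f_Q=f-8T\,\Theta\,e .$$
The function $\Theta$ is of class $C^{1,1}$, with $0\le\Theta\le|x|^2$ and Hessian of norm at most $12$. Thus $f_Q'(0)=0$, and $f_Q$ satisfies (a) with $L=107S$ and (b) with $A=54T$.

Let $u=(a,Qa)$ with $|a|=1$, so that $|u|^2=2$. Denote derivatives along $u$ by primes. Where $E>0$ we have
$$P'^2+PP''=1,\qquad |P'|\le1,\qquad|\rho'|\le\sqrt2,\qquad\rho''\le2/\rho .$$
Therefore
$$\tfrac12\Theta''=E'^2+EE''\ge P'^2+EP''-5\varepsilon\ge E/P-5\varepsilon .$$
So $\Theta''\ge-10\varepsilon$ almost everywhere, and $\Theta''\ge1/2$ where $P\ge2\varepsilon|x|$.

Where $P\le2\varepsilon|x|$, formulas (7) and (8) give
$$\mu(f_Q''(x)(u,u))\le-3+24\varepsilon S+80\varepsilon T\le-2 .$$
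Elsewhere $\mu(f_Q''(x)(u,u))\le2T-4T\le-2$. This bound holds almost everywhere, hence for all Riemann quotients along $u$, and hence for all elements of $\partial^2f_Q(x)(u,u)$. We conclude that $f_Q\in\mathcal S_k(54T,107S)$.

Now choose $Q$ uniformly at random. For a unit vector $v\in\mathbf R^d$, the cap $\{b:b\cdot v\ge t\}$ of the unit sphere has normalized measure at most $\exp(-dt^2/2)$ (Ball, 1997, Lemma 2.2). Applying this to the columns of $Q$, we get for each fixed $x\neq0$
$$\Pr(P\ge\varepsilon|x|)\le2k\exp(-m\varepsilon^2/(4k)).$$
Outside this event $f_Q=f$ near $x$.

Fix the random choices of the method and run it on $f$. This produces at most $N+1$ points, including the output, which do not depend on $Q$. Except with probability $2k(N+1)\exp(-m\varepsilon^2/(4k))$, the run on $f_Q$ is identical and its output has gain at most $g$. Averaging over the random choices proves the lemma. ■

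We therefore need supersolutions of all the operators $\mathcal H_a$ which are nowhere negative simultaneously. Each of the following functions is positive alternately on two opposite cones as the scale changes.

**LEMMA 4.2** *For every $k\ge1$ there are scalar functions $G_0,\dots,G_k$ satisfying (7), such that $\mathcal H_aG_i\le0$ almost everywhere for all unit vectors $a$, and*
$$\max_iG_i\ge c\rho^2\quad\text{whenever }|s|\ge\rho/2 .\tag{9}$$
*The constants $S$ and $c$ depend only on $k$.*

*Proof.* In this proof constants may depend on $k$. Call a function *admissible* on a set if its image under every $\mathcal H_a$ is nonpositive there. Concave functions of $s$ alone are admissible. Fix a unit vector $\ell\in\mathbf R^k$ and put
$$\sigma=\ell\cdot s,\qquad\kappa=10k,\qquad R=k(2\kappa+7).$$

*Step 1.* We construct a smooth admissible function $U$ with
$$U=0\quad\text{if }\sigma\le1\text{ and }\rho\le\kappa,\tag{10}$$
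$$U=\sigma-5/2\quad\text{if }\sigma\ge\max\{5,|s|/k\}.\tag{11}$$

Let $\beta$ be a smooth convex function which vanishes on $(-\infty,0]$ and equals $t-1/2$ for $t\ge1$. Let $w\ge0$ be smooth, positive exactly on $(1,4)$, and convex near $1$ and $4$. For a large $M_0$ we have $w''(\sigma)+2M_0w(\sigma)\ge\beta''(\sigma-2)$ for all $\sigma$. Put
$$Y=\beta(\sigma-2)-\exp(M_0\tau)w(\sigma)-(\sigma-5/2).$$
Then $Y_\tau\le0$ and $Y_{\sigma\sigma}+2Y_\tau\le0$. Since $\mathcal H_aY=(a\cdot\ell)^2Y_{\sigma\sigma}+2Y_\tau$, the function $Y$ is admissible. It vanishes for $\sigma\ge4$.

Choose a smooth function $\zeta(\tau)$ equal to $1$ for $\tau\le\kappa^2+1$ and to $0$ for $\tau\ge\kappa^2+2$. Choose a smooth function $\eta(\tau)$ equal to $0$ for $\tau\le\kappa^2$ and to $1$ for $\tau\ge\kappa^2+3$, with $\eta'>0$ in between. Put
$$h=\sigma-5/2-M_1\beta(5-\sigma),\qquad Z=\zeta Y+M_1(1-\eta)\beta(5-\sigma).$$
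The function $h$ is concave, $Z$ vanishes for $\sigma\ge5$, and
$$h+Z=\sigma-5/2+\zeta Y-M_1\eta\,\beta(5-\sigma).$$
The term $\zeta Y$ can fail to be admissible only where $\sigma\le4$ and $\kappa^2+1\le\tau\le\kappa^2+2$. The last term is admissible everywhere, and on this set $\eta'\beta(5-\sigma)$ has a positive lower bound. Hence, for large $M_1$, the function $h+Z$ is admissible on $\{|s|\le R\}$.

Finally, let $\chi(s)$ be a smooth function equal to $1$ for $|s|\le R$ and to $0$ for $|s|\ge2R$. Define
$$U=h+\chi Z-M_2\,\beta\Big(\frac{\sqrt{1+|s|^2}}k-\sigma-2\kappa-1\Big).$$
The function $h+\chi Z$ can fail to be admissible only on the compact set
$$\{R\le|s|\le2R,\ \sigma\le5,\ \tau\le\kappa^2+3\}.$$
The last term of $U$ is concave. On this set the argument of $\beta$ is at least $1$, so that term has negative definite Hessian in $s$. Thus $U$ is admissible for large $M_2$. The last term vanishes on the sets in (10) and (11), and both formulas follow.

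*Step 2.* For a large $\lambda\ge\kappa$ put
$$G_\ell(s,\tau)=\sum_{j\in\mathbf Z}\lambda^{2j}\,U\big((-1)^j\lambda^{-j}s,\ \lambda^{-2j}\tau\big).$$
The function $\chi Z$ has compact support, and $U-\chi Z$ is a Lipschitz function of $s$ alone. Since $U=0$ for $\rho\le1$, we have $|U|\le K\rho$ and $|\nabla_sU|\le K$, with $K$ independent of $\lambda$. Only terms with $\lambda^j<\rho$ contribute to the series. This gives (7) for $G_\ell$ and its first derivatives in $s$.

The second derivatives of $\chi Z$ and its first derivative in $\tau$ are supported in a set $\{1\le\rho\le K\}$. The Hessian of $U-\chi Z$ is bounded and vanishes for $|s|\le1$. It is $O(1/|s|)$ outside the two layers
$$4\le\sigma\le5,\qquad2\kappa\le|s|/k-\sigma\le2\kappa+2 .$$
For a given $(s,\tau)$, the rescaled point lies in $\{1\le\rho\le K\}$ or in one of these layers for a bounded number of indices $j$. The other contributions form a geometric series.

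So the partial sums satisfy (7) with a common constant. It follows that $G_\ell$ is of class $C^{1,1}$ away from the origin, satisfies (7), and is admissible almost everywhere.

*Step 3.* Let $\ell_0,\dots,\ell_k$ be the vertices of a regular simplex inscribed in the unit sphere, so that $\max_i\ell_i\cdot s\ge|s|/k$. Put $G_i=G_{\ell_i}$.

Let $|s|\ge\rho/2>0$. Choose $j$ with $\kappa\lambda^j\le\rho<\kappa\lambda^{j+1}$, and then $i$ with
$$(-1)^j\ell_i\cdot s\ge|s|/k\ge\rho/(2k)\ge5\lambda^j .$$
By (11), the term of index $j$ in $G_i$ is at least $\lambda^j\rho/(4k)$. The term of index $j+1$ vanishes by (10), because the sign of $s$ is reversed. The later terms vanish because their rescaled radius is at most $1$. The earlier terms have total size at most $K\rho\lambda^j/(\lambda-1)$. For large $\lambda$ we obtain
$$G_i\ge\frac{\lambda^j\rho}{8k}\ge\frac{\rho^2}{8k\kappa\lambda}.\qquad■$$

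**THEOREM 4.1** *Consider the Pareto order, with $n\ge k+2$ and $m\ge2k$. There are $L,c>0$, depending only on $k$, with the following property. Every method which finds a positive gain with probability at least $1/2$ for each function of $\mathcal S_k(L,L)$ has $N+1\ge c\exp(cm)$.*

*Proof.* With $c$ as in (9), take as components of $F$ the $k+1$ functions $G_i-c\rho^2/2$ and $n-k-1$ copies of $\tau/2-|s|^2$. Their images under $\mathcal H_a$ are at most $-2c$ and $-1$ respectively. The last function is at least $\rho^2/8$ where $|s|\le\rho/2$. Together with (9), this gives $\mu(F)>0$ away from the origin.

After multiplying $F$ by a constant, Lemma 4.1 applies with $g=0$ and a sufficiently large $T=S$. ■

**THEOREM 4.2** *Let $n\ge3$ and $m\ge2$, and let $C$ be any closed convex pointed cone with $e\in int\,C$. There are $L,c>0$, depending only on $(C,e)$, with the following property. Every method which finds a positive gain with probability at least $1/2$ for each function of $\mathcal S_1(L,L)$ has $N+1\ge c\exp(cm)$. In particular this holds for the larger class $\mathcal S(L,L)$.*

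*Proof.* Here constants depend on $(C,e)$. Intersecting $C$ with a subspace containing $e$, we may assume that $n=3$.

Choose $v\notin C\cup(-C)$, and let $\pi$ be the quotient map by the line $\mathbf Rv$. Since this line meets $C$ only at $0$, the plane cone $\pi C$ is closed and pointed. It has nonempty interior, so it is generated by two independent vectors $\pi c_0,\pi c_1$ with $c_0,c_1\in C$.

Let $\bar\mu$ be the function associated with $(\pi C,\pi e)$. Then $\mu\ge\bar\mu\circ\pi$, and $\bar\mu(t_0\pi c_0+t_1\pi c_1)>0$ whenever $\max\{t_0,t_1\}>0$.

Take $G_0,G_1$ from Lemma 4.2 with $k=1$, and put
$$F_0=G_0c_0+G_1c_1+M(\tau-s^2)v .$$
Since $\mathcal H_a(\tau-s^2)=0$, we have $\mathcal H_aF_0\in-C$.

Where $|s|\ge\rho/2$, the pair $(G_0,G_1)/\rho^2$ lies in a compact set on which the larger coordinate is positive. Hence $\mu(F_0)\ge\bar\mu(\pi F_0)\ge c\rho^2$ there. Where $|s|\le\rho/2$, we have $\tau-s^2\ge\rho^2/2$, and so
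$$\mu(F_0)\ge(M\mu(v)/2-K)\rho^2 .$$
As $\mu(v)>0$, a large $M$ gives $\mu(F_0)\ge c\rho^2$ everywhere. Lemma 4.1 now applies, with $g=0$, to a multiple of $F_0-(c/2)\rho^2e$. ■

The last theorem shows that the exponentially small gain in Theorem 3.2 is not a defect of the method.

**THEOREM 4.3** *There are absolute constants $K,c>0$ with the following property. Let $n=2$, $m\ge2$, $A\ge K$ and $L\ge KA^2$. Every method which finds a gain larger than $\exp(-cA)$ with probability at least $1/2$ for each function of $\mathcal S_1(A,L)$ has*
$$N+1\ge\tfrac14\exp(cm/A^4).$$

*Proof.* Take $k=1$ and write $\mathcal H=\partial_s^2+2\partial_\tau$ and $q=s^2-\tau$. Then $\mathcal Hq=0$ and $\mathcal H\rho^2=4$. For $0<\nu\le1$ put
$$w=(q^2+\nu^2\rho^4)^{1/2}.$$
This is the norm of the vector $(q,\nu\rho^2)$. By convexity of the norm, $\mathcal Hw\ge0$. For the same reason, the second derivatives of $w$ along unit vectors of $\mathbf R^m$ are at least $-K$.

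We need a suitable logarithmic scale. Let $\chi$ be smooth and convex on $[0,\infty)$, positive exactly on $[0,1)$ and zero elsewhere, with $\chi'\ge-1/2$. Put
$$X=\tau+s^2\chi(\tau/s^2),\qquad t=\tfrac12\log X,$$
where $X=\tau$ for $s=0$. Away from the origin $X$ is smooth, and
$$c\rho^2\le X\le\rho^2,\qquad X_\tau\ge\tfrac12,\qquad X_{ss}\ge0,\qquad0\le sX_s\le2X .$$
Set $D=w\mathcal Ht+2w_st_s$. Then
$$\frac Dw=\frac{\mathcal HX}{2X}+\frac{X_s}{X}\Big(\frac{w_s}w-\frac{X_s}{2X}\Big).$$
For $q\le0$ we have $X_s=0$. For $q>0$ we have $sww_s=2s^2(q+\nu^2\rho^2)\ge w^2$, so the last term is nonnegative. Thus
$$\frac w{2\rho^2}\le D\le D_0,$$
with an absolute constant $D_0$.

The function $\psi=\rho^2-2q^2/\rho^2$ satisfies $\mathcal H\psi=-4$ on $\{q=0\}$. By homogeneity and compactness there is an absolute constant $M\ge1$ with
$$\mathcal H\psi\le-3+\frac{M|q|}{2\rho^2}\le-3+MD .$$

Choose a smooth function $b$ with $0\le b'\le1$, such that $b=0$ on $(-\infty,-2]$, $b'=1$ on $[-1,0]$ and $b'=0$ on $[1,\infty)$. For small $\omega>0$ put $\nu=\omega/(6M)$ and
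$$G=\psi-\frac{MD_0}4\big(1-b'(\omega t)\big)\rho^2-\frac M\omega\,b(\omega t)\,w .$$
Using $b\,\mathcal Hw\ge0$, we find
$$\mathcal HG\le-3+M\big(1-b'(\omega t)\big)(D-D_0)+K\omega\le-2 .$$
Since $b\le3$, we also have, with $M'=3M+2$,
$$G\ge\rho^2/2-M'|q|/\omega\qquad\text{if }-1\le\omega t\le0 .\tag{12}$$

Now take
$$F=2\,(G+M'q/\omega,\ G-M'q/\omega).$$
Then $\mu(\mathcal HF)\le-4$ and $\|F\|\le K\rho^2/\omega$, and (7) holds with $S=K/\omega^2$. In $f''(x)(u,u)$, the only term which is not $O(1/\omega)$ is $-2M\omega^{-1}b\,w''(u,u)$. It is bounded above by $K/\omega$. So Lemma 4.1 applies with $T=K/\omega$.

On $B$ we have $t\le0$. Where $\omega t\ge-1$, inequality (12) gives $\mu(F)\ge\rho^2$. Elsewhere $\rho^2\le K\exp(-2/\omega)$. Hence, for small $\omega$,
$$g\le K\omega^{-1}\exp(-2/\omega)\le\exp(-1/\omega).$$
It remains to take $\omega=K/A$. ■

**REMARK 4.1** Let $A$ be large and $KA^2\le L\le\exp(A)$. By Theorems 3.2 and 4.3, the best gain which a polynomial method can guarantee for two criteria, in all dimensions, lies between $\exp(-KA)$ and $\exp(-cA)$. A gain of $1/2$ always exists.

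## 5. Final remarks

The exponential order in Theorems 4.1 and 4.2 is the right one. A sufficiently fine net of the unit sphere of $\ker f'(0)$ has at most $(KL)^m$ points, and for $f\in\mathcal S_k(A,L)$ one of them has gain at least $1/4$.

The threshold disappears for smoother data. If $f\in\mathcal S_k(A,L)$ and $f''$ has a known Lipschitz constant, then $O(m^2)$ Riemann quotients determine $f''(0)$ as accurately as desired. They therefore determine a direction of common descent, whatever the number of criteria.

Finally, we compare the Clarke condition with the stronger necessary condition of Ginchev, Guerraggio, Rocca (2004). In the latter, $\partial^2f(x^0)(u,u)$ is replaced by the set of cluster points of $\Delta_R^2f(x^0,t,u)$ as $t\to0^+$. Its failure does not lead to a polynomial method even for one criterion.

**EXAMPLE 5.1** *For a unit vector $b\in\mathbf R^m$ consider*
$$f_b(x)=|x|^2-8\big(|b\cdot x|-|x|/2\big)_+^2 .$$
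*Its gradient is Lipschitz with an absolute constant, and $\Delta_R^2f_b(0,t,b)=-2$ for all $t>0$. On the other hand, $f_b(x)=|x|^2$ on the open set $\{|b\cdot x|<|x|/2\}$. As in Lemma 4.1, finding a negative value with probability at least $1/2$ for every $b$ requires $N+1\ge\frac14\exp(m/8)$.*

Two questions remain open. For two criteria and $A=L$, our results place the guaranteed gain only between $\exp(-KL)$ and $\exp(-c\sqrt L)$ when $L$ is large. For $k\ge2$, we have determined the threshold only for the Pareto order.
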